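# Exact Control Improvisation for Feasible Instances with Nondeterministic Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control improvisation asks for a random generator whose outputs always satisfy a hard specification, violate a soft specification with probability at most $\epsilon$, and each have probability at most $\rho$. Fremont, Donzé, Seshia and Wessel solved the problem in polynomial time for deterministic automata, and proved that deciding feasibility is #P-hard for nondeterministic ones. We show that a generator can be built without deciding feasibility. For every feasible instance given by two nondeterministic automata, we construct in polynomial time a generator meeting all three requirements exactly. Its expected runtime is polynomial in the instance size and linear in $1/\epsilon$, with pumped words written in compact form. Under a length bound, either automaton may be replaced by an arbitrary context-free grammar. The factor $1/\epsilon$ is optimal in a membership-query model. With a SAT oracle we remove this factor for all feasible length-bounded instances given by Boolean formulas, again without relaxing any requirement.

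## 1 Introduction

We study the synthesis of exact improvisers from nondeterministic specifications. The *control improvisation* (CI) problem of Fremont, Donzé, Seshia and Wessel [1] starts from a language $I$ of improvisations and a sublanguage $A$ of admissible ones. An *improviser* generates words of $I$, lands in $A$ with probability at least $1-\epsilon$, and gives no word probability above $\rho$. Such requirements arise in music generation, fuzz testing and robotic patrolling. Natural specifications there, such as regular expressions and input grammars, are often ambiguous.

The main theorem of [1] is a polynomial-time scheme that decides feasibility and builds an improviser when both specifications are deterministic finite automata (DFAs). Fremont, Donzé and Seshia [2] added length bounds and a lower bound $\lambda$ on word probabilities, and allowed one DFA to be replaced by an unambiguous grammar. These schemes count $I$ and $A$ exactly. Once either specification is a nondeterministic automaton (NFA), feasibility is #P-hard, and [1] handles only certain cases in which an infinite language can be pumped.

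For more general specifications, there is an exact scheme using a #P oracle [2], and there are approximate schemes using a SAT oracle [1, 2, 3]. For example, the symbolic scheme of [1] assumes that the instance remains feasible with $\rho/(1+\tau)$ in place of $\rho$. It returns, with high probability, a generator obeying the weaker bound $(1+\tau)^2(1+\epsilon)\rho$, in time polynomial in $1/\tau$. Approximate counters that need no oracle are now known for NFAs [4] and context-free grammars (CFGs) [5, 6]. Substituting them into this scheme leaves both the margin and the loss in place. In particular, it does not solve an instance whose parameters are the best achievable.

We assume only that the instance is feasible, and we meet its constraints exactly. This may look as hard as counting, since on the boundary of feasibility the constraints can force the probability of $A$ to equal $\rho|A|$. However, an improviser only has to flip a coin with this bias, and need not compute the bias. Our methods draw on Bernoulli factories [7, 8, 9, 10] and on reductions from exact to approximate sampling [11, 12].

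Writing $|\mathcal C|$ for the instance size, with $\epsilon,\lambda,\rho$ in binary, our contributions are as follows. All the algorithms assume feasibility and do not test it.

- An explicit interval of improvising distributions, one end of which has a mixing weight independent of $|A|$ (Sec. 3).
- Exact improvisers with expected runtime $\mathrm{poly}(|\mathcal C|)/\epsilon$ when $\lambda=0$. This covers two NFAs in the setting of [1], with pumped words in compact form, and a CFG and an NFA under length bounds. The runtime is polynomial if $\epsilon=0$ or the hard specification is a DFA or an unambiguous grammar (Sec. 4).
- An extension of the length-bounded result to $\lambda>0$, polynomial in $|\mathcal C|$, $1/\epsilon$, $1/(1-\epsilon)$ and $\rho/(\rho-\lambda)$ (Sec. 4).
- A lower bound of $(1-\epsilon)^2/\epsilon$ membership queries, matching our algorithm up to a constant factor for $\epsilon\le1/2$ (Sec. 5).
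- Exact improvisers for length-bounded symbolic specifications, running in expected polynomial time with a SAT oracle for all $\epsilon,\lambda,\rho$ (Sec. 6).

Sec. 7 summarizes the results. Lemmas that adapt known techniques are proved in the Appendix.

## 2 Background and Problem Definition

### 2.1 Coins and Counters

Our algorithms use fair random bits. A *$p$-coin* shows heads with probability exactly $p$. For a known rational $p$, one can be flipped in expected time polynomial in the length of $p$. Every subroutine call uses fresh randomness, so expected costs compose by Wald's identity. We write $U_X$ for the uniform distribution on a finite nonempty set $X$.

We use the following result.

**Theorem 2.1** (Meel and de Colnet [5]). *Given a CFG $G$, a length $N$ in unary, and $\tau,\delta>0$, one can estimate the number of words of length $N$ in $L(G)$ within a factor $1\pm\tau$, with probability at least $1-\delta$, in time $\mathrm{poly}(|G|,N,1/\tau,\log(1/\delta))$.*

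### 2.2 Problem Definition

**Definition 2.2** ([1, 2]). A *bounded instance* is a tuple $\mathcal C=(\mathcal H,\mathcal S,m,n,\epsilon,\lambda,\rho)$. Here $\mathcal H$ and $\mathcal S$ are the hard and soft specifications, $m,n$ are in unary, and $\epsilon,\lambda,\rho\in[0,1]$ are rationals in binary with $\lambda\le\rho$ and $\rho>0$. Put
$$I=\{w\in L(\mathcal H): m\le|w|\le n\},\qquad A=I\cap L(\mathcal S),\qquad B=I\setminus A.$$
An *unbounded instance*, as in [1], has $I=L(\mathcal H)$ and $\lambda=0$.

A distribution $D$ on $I$ is *improvising* if $D(B)\le\epsilon$ and $\lambda\le D(w)\le\rho$ for all $w\in I$. If one exists, $\mathcal C$ is *feasible*. An *improviser* is an algorithm that samples an improvising distribution in finite expected time.

**Running Example.** We borrow the example of [1], where $I=\{000,001,010,100,101\}$, $A=\{000,001,101\}$, $\epsilon=\rho=1/4$ and $\lambda=0$. The admissible words must together receive probability at least $3/4$, so each must receive exactly $1/4$. The instance is feasible, but has none of the margin that approximate schemes require.

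**Definition 2.3.** A *promise scheme* with runtime $T(\mathcal C)$ is a deterministic polynomial-time algorithm mapping each instance $\mathcal C$ in a class to a probabilistic algorithm. Whenever $\mathcal C$ is feasible, that algorithm must be an improviser with expected runtime at most $T(\mathcal C)$.

For polynomial $T$, this is the notion of scheme in [1] without the obligation to recognize infeasible instances. For NFAs that obligation cannot be met unless $\mathsf P=\mathsf P^{\#\mathsf P}$ [1, Sec. 5].

A bounded instance is *context-free* if one specification is a CFG and the other is an NFA. This includes the case of two NFAs. By padding and block coding, we regard $I$ and $A$ as subsets of $\{0,1\}^N$ with $N\le\mathrm{poly}(|\mathcal C|)$. The standard product of a grammar and an automaton gives CFGs for both sets in polynomial time. Membership in them is therefore decidable in polynomial time.

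## 3 An Interval of Improvising Distributions

Fix a feasible bounded instance. Summing the constraints over $I$, $A$ and $B$ gives the inequalities of [2, Thm. 3.1]:
$$\lambda|I|\le1\le\rho|I|,\qquad \rho|A|\ge1-\epsilon,\qquad\lambda|B|\le\epsilon.$$

Call the instance *degenerate* if $\epsilon\in\{0,1\}$ or $\lambda=\rho$. If $\epsilon=1$ or $\lambda=\rho$, then $U_I$ is improvising. If $\epsilon=0$, then $U_A$ is improvising, since either $\lambda=0$ or $A=I$.

For a nondegenerate instance, $A$ is nonempty. Define
$$t=\frac1{\rho|I|},\qquad \ell=\lambda|I|,\qquad \beta=\frac{|B|}{|I|},\qquad d=1-(1-\epsilon)t.$$
The inequalities above give
$$t\le1,\qquad \epsilon\le d\le1,\qquad \ell\le1,\qquad\beta\le d,\qquad\beta\ell\le\epsilon.\tag{1}$$
Let $D_\theta=\theta U_I+(1-\theta)U_A$. This distribution is constant on $A$, is constant on $B$, and satisfies $D_\theta(B)=\theta\beta$.

**Theorem 3.1.** *For a feasible nondegenerate bounded instance, the interval*
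$$\max(\ell,\epsilon/d)\le\theta\le\min(1,\epsilon/\beta)\tag{2}$$
*is nonempty, and $D_\theta$ is improvising for every $\theta$ in it. (We read $\epsilon/0$ as $\infty$.)*

*Proof.* By (1), each lower bound in (2) is at most each upper bound. For $\theta$ in the interval, $D_\theta(B)=\theta\beta\le\epsilon$, and every word has probability at least $\theta/|I|\ge\lambda$. Every word has probability at most
$$\frac\theta{|I|}+\frac{1-\theta}{|A|}\le\rho\left(\theta t+\frac{1-\theta}{1-\epsilon}\right)=\rho\,\frac{1-\theta d}{1-\epsilon}\le\rho.\qquad\blacksquare$$

**Remark.** The left endpoint of (2) does not depend on $|A|$. The right endpoint does not depend on $\lambda$ or $\rho$. We will use both, as well as a rational function lying between them.

**Running Example.** Here $t=4/5$ and $\beta=d=2/5$, so the interval is the single point $5/8$. The distribution $D_{5/8}$ gives $1/4$ to each admissible word and $1/8$ to each other word. Any error in $\theta$ would violate a constraint.

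## 4 Nondeterministic Automata and Grammars

We need three tools. The first combines Theorem 2.1 with the reductions of Jerrum, Valiant and Vazirani [11] and of Göbel, Liu, Manurangsi and Pappik [12]. We claim no novelty for it.

**Lemma 4.1.** *Given a CFG for a nonempty set $X\subseteq\{0,1\}^N$, with $N$ in unary, one can sample exactly from $U_X$ in expected polynomial time. With a SAT oracle, the same holds when $X=\{x:\exists y\,\varphi(x,y)\}$ is given by a Boolean formula $\varphi$.*

Uniform samples give coins related to the unknown numbers $\beta$, $t$ and $\ell$.

**Lemma 4.2.** *For a feasible nondegenerate context-free instance, coins with biases $\beta$, $t/(1+t)$ and $\ell/(1+\ell)$ can each be flipped with $O(1)$ expected calls to Lemma 4.1.*

The third tool transforms coins of unknown bias. Part (a) is due to Huber [8]. The other parts follow from it by constructions of Nacu and Peres [7] and Huber [9].

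**Lemma 4.3.** *Let $g\in(0,1)$ and $C\ge1$ be known rationals, and suppose we can flip a $p$-coin.*

- *(a) If $2p\le1-g$, a $2p$-coin costs $O(1/g)$ expected flips.*
- *(b) If $p=x/(1+x)$ with $0\le x\le1$, an $(x/2)$-coin costs $O(1)$ expected flips. If $x\le1/2$, so does an $x$-coin.*
- *(c) If $Cp\le1/2$, a $Cp$-coin costs $O(C)$ expected flips.*
- *(d) Let $F$ be a constant-degree polynomial in the biases of a constant number of available coins, with known rational coefficients whose absolute values sum to at most a known $M$. If its value is at least $gM$, an $(F/M)$-coin costs $O(1/g)$ expected flips.*

*The additional expected time obeys the same bounds, multiplied by a polynomial in the length of the known parameters.*

We can now prove the main result.

**Theorem 4.4.** *Context-free instances have promise schemes with the following runtimes:*

- *(A) $\mathrm{poly}(|\mathcal C|)$, if $\mathcal C$ is degenerate or $\mathcal H$ is given as a DFA or an unambiguous CFG;*
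- *(B) $\mathrm{poly}(|\mathcal C|)/\epsilon$, if $\lambda=0$ and $\epsilon>0$;*
- *(C) $\mathrm{poly}(|\mathcal C|)\,\kappa^5$, if $\mathcal C$ is nondegenerate, where $1/\kappa=\epsilon(1-\epsilon)(1-\lambda/\rho)$.*

*Proof.* The scheme builds the grammars for $I$ and $A$ and outputs the appropriate algorithm below. Assume $\mathcal C$ is feasible. If it is degenerate, we sample $U_I$ or $U_A$ by Lemma 4.1. So assume it is nondegenerate.

**(A)** We compute $|I|$ exactly by dynamic programming, as in [2, Secs. 4 and 5]. This determines $\theta=\max(\ell,\epsilon/d)$. We sample $U_I$ with probability $\theta$ and $U_A$ otherwise. By Theorem 3.1, this is an improviser.

**(B)** Here $\ell=0$, and we use $\theta=\epsilon/d$. We construct a coin of bias $D_\theta(B)=\beta\epsilon/d$ in three steps. Below, a *sample* is a call to Lemma 4.1.

*Step 1.* Put $t'=(1-\epsilon/2)t$. Lemmas 4.2 and 4.3(b) give a $(t/2)$-coin. Retaining its heads with probability $1-\epsilon/2$ gives a $(t'/2)$-coin. Since $t'\le1-\epsilon/2$, Lemma 4.3(a) gives a $t'$-coin using $O(1/\epsilon)$ expected samples.

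*Step 2.* Put $c=\epsilon/(2-\epsilon)$. Flip a $\beta$-coin, and return tails if it shows tails. Otherwise repeat the following:

> With probability $c$, return heads. Failing that, flip a $t'$-coin, and return tails if it shows tails.

An iteration ends without returning with probability $(1-c)t'=(1-\epsilon)t=1-d$. The whole procedure therefore has bias
$$p=\beta c/d\le c.$$
The loop may be long, but it is entered only with probability $\beta$. The unconditional expected number of iterations is $\beta/d$, which is at most $1$ by (1). So a $p$-coin also costs $O(1/\epsilon)$ expected samples.

*Step 3.* The bias we want is $(2-\epsilon)p=p+(1-p)x$, where
$$x=\frac{(1-\epsilon)p}{1-p}\le\frac{(1-\epsilon)c}{1-c}=\frac\epsilon2.$$
So we flip a $p$-coin, return heads if it shows heads, and otherwise return the result of an $x$-coin.

To obtain the $x$-coin, consider the procedure that flips $p$-coins repeatedly, returning tails at the first tails and returning heads with probability $1-\epsilon$ after each heads. Its bias is
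$$\frac{(1-\epsilon)p}{(1-\epsilon)p+1-p}=\frac{x}{1+x},$$
and it uses at most $1/(1-p)$ expected flips. By Lemma 4.3(b), an $x$-coin costs $O(1/(1-p))$ expected flips of the $p$-coin. We need it only with probability $1-p$, so Step 3 uses $O(1)$ expected flips in total.

The improviser flips the resulting $(\beta\epsilon/d)$-coin. On tails it samples $U_A$. On heads it samples $U_I$ until it finds a word of $B$, and outputs that word. This search takes $1/\beta$ expected samples and occurs with probability $\beta\epsilon/d\le\beta$. In particular, it never occurs if $B$ is empty. The output has distribution $D_{\epsilon/d}$, which is improvising by Theorem 3.1. The total cost is $O(1/\epsilon)$ expected samples.

**(C)** For $\lambda>0$ neither endpoint of (2) is a rational function of $\beta,t,\ell$, so we choose a point between them. Put
$$\theta_0=\frac\epsilon d,\qquad\Delta=\epsilon+\beta(1-\theta_0-\ell),\qquad\theta=\frac{\epsilon-\beta\theta_0\ell}{\Delta}.$$

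We first bound $\Delta$ from below. Let $\gamma=1-\lambda/\rho$ and $h=(1-\epsilon)\gamma/2$. Since $t\ell=1-\gamma$, we have $\min(t,\ell)\le1-\gamma/2$. Also $1-\theta_0=(1-\epsilon)(1-t)/d\ge(1-\epsilon)(1-t)$. Hence $1-\min(\theta_0,\ell)\ge h$. By (1), $\beta\max(\theta_0,\ell)\le\min(\epsilon,\beta)$. Therefore
$$\begin{aligned}\Delta&=\bigl(\epsilon-\beta\max(\theta_0,\ell)\bigr)+\beta\bigl(1-\min(\theta_0,\ell)\bigr)\\&\ge\max(0,\epsilon-\beta)+\beta h\ \ge\ \epsilon h=\frac1{2\kappa}.\end{aligned}$$

Next, expanding gives four identities:
$$\begin{aligned}\Delta(\theta-\ell)&=(1-\ell)(\epsilon-\beta\ell),&\Delta(1-\theta)&=\beta(1-\theta_0)(1-\ell),\\ \Delta(\theta-\theta_0)&=(1-\theta_0)(\epsilon-\beta\theta_0),&\Delta(\epsilon-\beta\theta)&=(\epsilon-\beta\theta_0)(\epsilon-\beta\ell).\end{aligned}$$
Every factor on the right is nonnegative by (1). So $\theta$ satisfies (2).

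To sample $D_\theta$, define
$$R=d\Delta=\epsilon d+\beta(d-\epsilon-\ell d),\qquad P=\theta R=\epsilon(d-\beta\ell),\qquad Q=R-\beta P.$$
We have $d\ge\epsilon\ge1/\kappa$, $\theta\ge\epsilon\ge1/\kappa$ and $1-\beta\theta\ge1-\epsilon\ge1/\kappa$. Thus $R\ge1/(2\kappa^2)$ and $P,Q\ge1/(2\kappa^3)$.

Both $P$ and $Q$ are polynomials in $\beta,t,\ell$, of degree at most two in $\beta$ and at most one in each of $t$ and $\ell$. Let $\tilde P,\tilde Q$ be their quotients by $(1+t)(1+\ell)\le4$. These are constant-degree polynomials in the three biases of Lemma 4.2. The absolute values of their coefficients sum to at most an absolute constant $M$. By Lemma 4.3(d), coins with biases $\tilde P/M$ and $\tilde Q/M$ cost $O(\kappa^3)$ expected samples each.

We now run a Bernoulli race [10]. Each round performs one of two actions, chosen by a fair bit:

1. Sample $w$ from $U_I$. Output it if $w\in B$ and a $(\tilde P/M)$-coin shows heads.
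2. Output a sample of $U_A$ if a $(\tilde Q/M)$-coin shows heads.

Rounds are repeated until a word is output. The word is uniform within each of $A$ and $B$, and lies in $B$ with probability $\beta P/(\beta P+Q)=\beta\theta$. Its distribution is therefore $D_\theta$. A round succeeds with probability at least $R/(8M)=\Omega(\kappa^{-2})$, so the total cost is $O(\kappa^5)$ expected samples. $\blacksquare$

**Running Example.** In case (B) we have $t'=7/10$ and $c=p=1/7$. Then $x=1/8$, and the final coin has bias $1/7+(6/7)(1/8)=1/4$. The improviser attains this value without being told either $|I|$ or $|A|$.

We turn to the unbounded instances of [1]. These need an output convention even for DFAs: if $I=a^*$, every improviser has expected output length at least $(1/\rho-1)/2$, which can be exponential in $|\mathcal C|$. We therefore allow a pumped word $xy^jz$ to be written in the *compact form* $(x,y,j,z)$, with $j$ in binary.

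**Theorem 4.5.** *With compact output, unbounded instances given by two NFAs have a promise scheme with runtime $\mathrm{poly}(|\mathcal C|)/\epsilon$ for $\epsilon>0$. The runtime is $\mathrm{poly}(|\mathcal C|)$ if $\epsilon=0$, if $\mathcal H$ is a DFA, or if $I$ is infinite.*

*Proof.* Let $K=\lceil1/\rho\rceil$, and let $L$ be the number of states of the product NFA for $A$. In polynomial time we can test whether an NFA has an infinite language. If it does, we can find $x,y,z$, with $y$ nonempty, such that it accepts every $xy^jz$. There are three cases, the first two using pumping as in [1].

1. *$A$ is infinite.* Output $xy^jz\in A$ with $j$ uniform in $\{0,\dots,K-1\}$.
2. *$A$ is finite and $I$ is infinite.* All words of $A$ are shorter than $L$. With probability $1-\epsilon$, sample $U_A$ by Lemma 4.1. Otherwise output $xy^jz\in I$ with $j$ uniform in $\{L,\dots,L+K-1\}$. These pumped words lie outside $A$ and have probability $\epsilon/K\le\rho$. Each word of $A$ has probability $(1-\epsilon)/|A|\le\rho$ by feasibility, which also forces $\epsilon=1$ if $A$ is empty.
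3. *$I$ is finite.* Its words are shorter than the number of states of $\mathcal H$, so Theorem 4.4(A) or (B) applies. $\blacksquare$

## 5 Dependence on the Error Probability

The factor $1/\epsilon$ cannot be removed by an algorithm that treats the hard specification as a black box.

Fix a rational $\epsilon\in(0,1)$. Let $K$ be a positive integer such that $a=(1-\epsilon)K$ and $b=\epsilon K$ are integers, and put $\rho=1/K$ and $\lambda=0$. Let $X,Y$ be known disjoint sets of sizes $2a$ and $2b$. A *query improviser* has membership access to an unknown set $I\subseteq X\cup Y$, with $A=I\cap X$. It must sample an improvising distribution whenever one exists.

Feasibility makes $A$ at least half of $X$, and $I$ at least half of $X\cup Y$. So each sample in Theorem 4.4(B) can be drawn by rejection with $O(1)$ expected queries, and $O(1/\epsilon)$ expected queries suffice for every $K$. The matching lower bound is an argument of Cramér–Rao type. Huber [8] proves a related bound for linear Bernoulli factories.

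**Theorem 5.1.** *Suppose that for infinitely many $K$ there is a query improviser making at most $T$ expected queries on every feasible instance. Then $T\ge(1-\epsilon)^2/\epsilon$.*

*Proof.* Implicit constants may depend on $\epsilon$ and $T$. We choose an integer $q\ge1$, then a sufficiently small $\delta>0$, and then a sufficiently large $K$. We may assume no query is repeated.

Put $h=\lfloor\delta a\rfloor$. Choose $A\subseteq X$ and $B\subseteq Y$ uniformly at random, with sizes given by one of the pairs
$$(a,b),\qquad(a,b+h),\qquad(a+h,b-h).$$
All these instances are feasible. In the first two, $\rho|A|=1-\epsilon$, so the output lies in $Y$ with probability exactly $\epsilon$. In the third, $\rho|I|=1$ forces the uniform distribution, so that probability is $\epsilon-h/K$.

Abort the algorithm if it attempts more than $\lceil\delta^{-2}\rceil$ queries. By Markov's inequality, this changes each probability by at most $T\delta^2$. For large $K$, the transcript is within total variation distance $\delta^4$ of one in which answers are independent bits, with mean $(1+x)/2$ on $X$ and $(1+y)/2$ on $Y$. With $r=(1-\epsilon)/\epsilon$, the three values of $(x,y)$ are
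$$(0,0),\qquad(0,r\delta),\qquad(\delta,-r\delta).$$
Call the resulting transcript laws $\mu_0,\mu_1,\mu_2$. Let $E$ be the event that the output lies in $Y$, and let $Z$ be the number of queries. Then $\mathbb E_0Z\le T+O(\delta^2)$, $\mu_0(E)\le\epsilon+O(\delta^2)$, and
$$\mu_1(E)+\mu_2(E)-2\mu_0(E)=-(1-\epsilon)\delta+O(\delta^2).\tag{3}$$

Split $E$ into $E'=E\cap\{Z\le q\}$ and $E''=E\cap\{Z>q\}$. The chain rule gives $\mathrm{KL}(\mu_0\|\mu_i)\le O(\delta^2)\,\mathbb E_0Z=O(\delta^2)$. This divergence bounds the squared Hellinger distance, so
$$\left|\sqrt{\mu_i(E'')}-\sqrt{\mu_0(E'')}\right|=O(\delta).$$
Since $\mu_0(E'')=O(1/q)$, it follows that $|\mu_i(E'')-\mu_0(E'')|=O(\delta/\sqrt q+\delta^2)$.

Let $S_X$ be the number of positive answers minus the number of negative answers on $X$, and define $S_Y$ likewise. On $E'$, the likelihood ratio of $\mu_i$ to $\mu_0$ is a product of at most $q$ factors $1\pm x$ or $1\pm y$. It therefore equals $1+xS_X+yS_Y+O(q^2\delta^2)$. The terms in $S_Y$ cancel on the left side of (3). Dividing by $\delta$, we get
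$$1-\epsilon\le\bigl|\mathbb E_0[\mathbf 1_{E'}S_X]\bigr|+O(q^{-1/2}+q^2\delta).$$
Under $\mu_0$ the answers are fair bits, so $\mathbb E_0S_X^2\le\mathbb E_0Z$. By Cauchy–Schwarz, the first term on the right is at most $\sqrt{\epsilon T}+O(\delta)$. Letting $\delta\to0$ and then $q\to\infty$ gives $1-\epsilon\le\sqrt{\epsilon T}$. $\blacksquare$

## 6 Symbolic Techniques

A SAT oracle avoids this lower bound. Call a bounded instance *symbolic* if $I$ and $A$ are each given in the form $\{x\in\{0,1\}^N:\exists y\,\varphi(x,y)\}$. By Cook's theorem, this covers all bounded instances whose specifications come from a class with membership problem in NP. Examples are pairs of arbitrary CFGs, and the symbolic automata of [1]. For a symbolic automaton with finite language, the diameter used in [1] serves as the length bound.

Sampling estimates $\beta$ to within $\tau$ at cost proportional to $\tau^{-2}$. With the oracle, Stockmeyer's powering method [13] and fast hashing reduce the cost to roughly $\tau^{-1}$. Our runtimes include the time to write the oracle queries.

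**Lemma 6.1.** *Let $X=\{x\in\{0,1\}^N:\exists y\,\varphi(x,y)\}$ be nonempty, and let $q\ge2$ be an integer. With a SAT oracle, in time $q\cdot\mathrm{poly}(|\varphi|,N,\log q)$, one can compute an integer that is within $3$ of $q\log_2|X|$ with probability at least $7/8$.*

This rate is just enough, because comparing a uniform random number with $p$ requires precision $\tau$ only with probability $O(\tau)$. Lazy comparison of this kind is classical. The difficulty here is that the estimates are occasionally wrong. We cancel their errors in a rarely used exhaustive branch, an idea taken from [12]. The method of [12] computes the output distribution of the fast procedure, which we cannot afford, so we use Lemma 4.3(c) instead.

**Lemma 6.2.** *Let $c\in\{1,2\}$, and let $s\ge2$ be an integer. Let $p\in[2^{-s},1-2^{-s}]$ be a rational with $O(s)$ bits, computable in time $2^s$. Suppose that for each $j\le s$ we can estimate $p$ to within $2^{-j}$, with probability at least $3/4$, in expected time $s2^{cj}$. Then an exact $p$-coin can be flipped in a time $T$ of finite expectation satisfying $\mathbb E[T^{1/c}]\le\mathrm{poly}(s)$.*

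*Proof.* We first describe a fast procedure returning a bit $V$. Let $u$ be uniform in $[0,1)$, with its bits drawn as needed, and let $\bar u$ be its truncation to $s$ bits. In round $j=1,\dots,s$, let $p_j$ be the median of $k$ estimates at precision $2^{-j}$. If $|\bar u-p_j|>2^{1-j}$, return $V=\mathbf 1[\bar u<p_j]$. If no round returns, compute $p$ and return $\mathbf 1[u<p]$.

Since $\bar u$ is independent of the randomness used for $p_j$, the procedure continues past round $j$ with probability at most $5\cdot2^{-j}$. The function $x^{1/c}$ is concave and subadditive, so the runtime $T_0$ of the procedure satisfies
$$\mathbb E[T_0^{1/c}]\le\mathrm{poly}(s,k)\Bigl(\sum_{j=1}^s2^{-j}\cdot2^j+2^{-s}\cdot2^s\Bigr)\le\mathrm{poly}(s,k).$$

If all the medians are accurate, then $V=\mathbf 1[u<p]$. By Hoeffding's inequality, some odd $k=O(s)$ ensures that
$$e_1=\Pr[V=1,\ u\ge p]\qquad\text{and}\qquad e_0=\Pr[V=0,\ u<p]$$
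are both at most $2^{-2s-1}$. We have $\Pr[V=1]=p+e_1-e_0$.

Put $\eta=2^{-s}$ and $C=(1-\eta)/\eta$. With probability $1-\eta$, our coin runs the fast procedure and returns $V$. Otherwise it computes $p$ exactly. Once $p$ is known, a fresh run of the fast procedure can be checked against $\mathbf 1[u<p]$, and so provides an $e_0$-coin or an $e_1$-coin. This branch continues as follows:

- With probability $p$, return the complement of a $(Ce_1/p)$-coin.
- With probability $1-p$, return the result of a $(Ce_0/(1-p))$-coin.

Both biases are at most $1/2$, so Lemma 4.3(c) applies. The branch returns $1$ with probability $p-Ce_1+Ce_0$. The overall probability of returning $1$ is
$$(1-\eta)(p+e_1-e_0)+\eta(p-Ce_1+Ce_0)=p.$$

Within the branch, the expected number of fast runs is $p\cdot O(C/p)+(1-p)\cdot O(C/(1-p))=O(2^s)$. The remaining work takes expected time $2^s\,\mathrm{poly}(s)$. The branch has probability $2^{-s}$, so by subadditivity it contributes $\mathrm{poly}(s)$ to $\mathbb E[T^{1/c}]$. Finally, $\mathbb ET_0$ is finite, and hence so is $\mathbb ET$. $\blacksquare$

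**Theorem 6.3.** *Symbolic instances have a promise scheme with runtime $\mathrm{poly}(|\mathcal C|)$ whose improvisers use a SAT oracle. There is no restriction on $\epsilon$, $\lambda$ or $\rho$.*

*Proof.* Lemma 4.1 handles degenerate instances. For the others we use the right endpoint of (2), which gives $B$ probability $\min(\epsilon,\beta)$.

Choose $s\ge N$ to be a sufficiently large polynomial in $|\mathcal C|$. Then $2^{-s}\le\epsilon\le1-2^{-s}$, and in time $2^s$ we can list $I$ and $A$ and compute
$$p=\max\bigl(2^{-s},\min(\epsilon,\beta)\bigr).$$
If $B\neq\emptyset$, then $\beta\ge2^{-N}$, and so $p=\min(\epsilon,\beta)$.

To estimate $p$, apply Lemma 6.1 to $A$ and $I$ with $q=2^{j+4}$, obtaining integers $\nu_A$ and $\nu_I$. With probability at least $3/4$, the number $2^{(\nu_A-\nu_I)/q}$ is within a factor $2^{6/q}$ of $1-\beta$, and hence within additive error $6/q$. Evaluating it to within $2^{-j-1}$ gives $\beta$ to within $2^{-j}$. Since $p$ is a 1-Lipschitz function of $\beta$, we obtain $p$ to the same precision, in time $2^j\,\mathrm{poly}(|\mathcal C|,j)$. For $j>2N$ we instead compute $p$ exactly, using $2^{N+1}$ membership queries to the oracle. In both cases the time is at most $s2^j$ for suitable polynomial $s$. Lemma 6.2 with $c=1$ now gives a $p$-coin in expected polynomial time.

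The improviser flips this coin. On tails it samples $U_A$. On heads it draws up to $2^s$ samples from $U_I$ and outputs the first that lies in $B$. If there is none, it lists $B$ and outputs a uniform element, or samples $U_A$ if $B$ is empty.

If $B$ is empty, the output is $U_A=U_I$. Otherwise it is $(1-p)U_A+pU_B$. In both cases it is $D_\theta$ with $\theta=\min(1,\epsilon/\beta)$, which is improvising by Theorem 3.1.

It remains to bound the work after heads. If $B$ is empty, this work takes expected time $2^s\,\mathrm{poly}(s)$ and occurs with probability $2^{-s}$. Otherwise the search takes at most $1/\beta$ expected samples, and by Markov's inequality it reaches the listing step with probability at most $2^{-s}/\beta$. Its expected cost is thus $\mathrm{poly}(s)/\beta$, and it occurs with probability $p\le\beta$. $\blacksquare$

**Remark.** The oracle cannot be dropped unless $\mathsf{NP}=\mathsf{RP}$. With $A=I$, $\lambda=0$ and $\rho=1$, an improviser finds a satisfying assignment of any satisfiable formula.

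The same construction gives an oracle-free guarantee for context-free instances in which $1/\epsilon$ or $\kappa$ is too large for Theorem 4.4 to be useful.

**Corollary 6.4.** *For every feasible context-free instance, one can construct in polynomial time an improviser, using no oracle, that halts within time $\mathrm{poly}(|\mathcal C|)/\delta^2$ with probability at least $1-\delta$, for every $\delta\in(0,1)$.*

*Proof.* By Chebyshev's inequality, the mean of $4^j$ flips of the $\beta$-coin is within $2^{-j}$ of $\beta$ with probability at least $3/4$. Use this estimate in the preceding proof, with $c=2$ in Lemma 6.2. The runtime $T$ then satisfies $\mathbb E\sqrt T\le\mathrm{poly}(|\mathcal C|)$, and Markov's inequality gives the claim. $\blacksquare$

## 7 Conclusion

We have shown that the #P-hardness of feasibility does not prevent efficient exact improvisation on feasible instances. Table 1 collects the bounds. Deciding feasibility is #P-hard in every row [1, 2].

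| Feasible instances | Expected runtime of an exact improviser |
|---|---|
| Two NFAs, unbounded, compact output | $\mathrm{poly}/\epsilon$ |
| Context-free, $\mathcal H$ a DFA or unambiguous CFG | $\mathrm{poly}$ |
| Context-free, $\lambda=0$ | $\mathrm{poly}/\epsilon$ |
| Context-free, any $\lambda$ | $\mathrm{poly}\cdot\kappa^5$ |
| Symbolic, length-bounded | $\mathrm{poly}$, with a SAT oracle |

*Table 1. Here poly means polynomial in $|\mathcal C|$. Degenerate instances take polynomial time in every row.*

Theorem 5.1 concerns only membership queries. We leave open whether an algorithm that inspects the automata can avoid the factor $1/\epsilon$ without an oracle. By the proof of Theorem 6.3, it would suffice to approximate NFA counts to relative error $\tau$ in time $\mathrm{poly}(|\mathcal C|)/\tau$. It would also be useful to know which results extend to the multiple soft constraints of [2].

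## A Proofs

**Proof of Lemma 4.1.** Let $X_v$ be the set of words in $X$ with prefix $v$. In polynomial time we can test whether $X_v$ is empty. If it is not, we can estimate $|X_v|$ within a factor $1+1/(4N)$ with probability at least $3/4$, by a number in $[1,2^N]$. For grammars this follows from Theorem 2.1, after intersecting with a DFA for the prefix. For formulas it follows from Lemma 6.1. Let $r$ be a polynomial bound on the number of random bits used by one estimate.

Let $n_v$ be the median of $k$ independent estimates, with $k$ odd, or $0$ if $X_v$ is empty. These variables are independent and are generated only when needed. Write $n_*$ for the one belonging to the empty prefix.

A *trial* builds a word bit by bit, extending $v$ by $b$ with probability $n_{vb}/(n_{v0}+n_{v1})$. It reaches some $w\in X$, and we write $\pi(w)$ for the product of the probabilities used. It keeps $w$ with probability $\min(1,1/(4n_*\pi(w)))$. The probability that a trial keeps a given $w$ is therefore
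$$\mu(w)=\mathbb E\bigl[\min\bigl(\pi(w),1/(4n_*)\bigr)\bigr].$$

Put $\mu_*=\mathbb E[1/(4n_*)]$. Then $\mu_*\ge1/(16|X|)\ge2^{-N-4}$. If the $2N+1$ medians involved in $\mu(w)$ are accurate, then
$$\pi(w)\ge\frac{(1+1/(4N))^{-2N}}{|X|}\ge\frac1{2|X|}\ge\frac1{4n_*}.$$
Hoeffding's inequality thus gives $\mu_*-(2N+1)e^{-k/8}\le\mu(w)\le\mu_*$.

We can compute $\mu(w)$ and $\mu_*$ exactly. Enumerating $2^r$ random strings gives the law of one estimate. The binomial formula then gives the law of its median, which still has at most $2^r$ values. So $\mu(w)$ is a sum of at most $2^{r(2N+1)}$ terms. The computation takes time $2^s\,\mathrm{poly}(k)$, where $s\ge1$ is polynomial in the input size and independent of $k$.

Put $\eta=2^{-s}$, and choose $k=O(s+N)$ so that $\mu(w)\ge(1-\eta)\mu_*$ for all $w$. When a trial keeps $w$, accept it with probability
$$\alpha(w)=(1-\eta)\mu_*/\mu(w)\in[1-\eta,1].$$
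To do this, accept at once with probability $1-\eta$. Otherwise compute $\alpha(w)$ and accept with probability $(\alpha(w)-1+\eta)/\eta$. This takes expected polynomial time. Every word is accepted with the same probability $(1-\eta)\mu_*$, and some word is accepted with probability at least $1/32$. Repeating until acceptance samples $U_X$. $\blacksquare$

**Proof of Lemma 4.2.** For the $\beta$-coin, sample $U_I$ and test membership in $A$.

For a rational $W\ge1$, let $K=\lceil W\rceil$. Form the disjoint union of $I$ and the binary numerals below $K$, using a tag bit and padding. This set has a grammar of size $\mathrm{poly}(|\mathcal C|,\log K)$. Sample from it uniformly. On a word of $I$, return tails. On a numeral, return heads with probability $W/K\ge1/2$, and otherwise start again.

This uses at most two expected samples and has bias $W/(W+|I|)$. Taking $W=1/\rho$ gives $t/(1+t)$. Taking $W=1/\lambda$ and complementing gives $\ell/(1+\ell)$. If $\lambda=0$, the last coin always shows tails. $\blacksquare$

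**Proof of Lemma 4.3.** (a) We recall Huber's algorithm [8], with simpler constants, in order to account for its bit operations. For $j\ge0$ put
$$g_j=2^{-j}g,\qquad k_j=\lceil8/g_j\rceil,\qquad C_0=2,\qquad C_{j+1}=C_j(1+g_j/2)<6.$$
Start with $i=1$. In stage $j$, while $0<i<k_j$, flip the $p$-coin. On heads, replace $i$ by $i-1$. On tails, replace it by $i-1+G$, where $\Pr[G=l]=(C_j-1)C_j^{-l}$ for $l\ge1$. If $i$ reaches $0$, return heads. If $i\ge k_j$, move to the next stage with probability $(1+g_j/2)^{-i}\le e^{-8/3}<1/8$, and otherwise return tails.

Put $r_j=C_jp$. Induction gives $1-r_j\ge2^{-j}(1-r_0)\ge g_j$. Since $p+(1-p)\mathbb E[r_j^G]=r_j$, the quantity $r_j^{\,i}$, set to $0$ when tails is returned, is a martingale in $[0,1]$. The algorithm halts almost surely, so it returns heads with probability $r_0=2p$.

Let $\pi$ be the probability that stage $0$ ends with $i\ge k_0$. The martingale gives $r_0\le1-\pi+\pi e^{-8}$, so $\pi\le2(1-r_0)$. Hence stage $j$ is reached and ends with $i\ge k_j$ with probability at most $2(1-r_0)8^{-j}$.

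Each flip in stage $j$ increases $i$ by $(1-r_j)/(C_j-1)\ge2^{-j}(1-r_0)/5$ in expectation. A step reaching $k_j$ or beyond has expected overshoot $O(1)$. By Wald's identity, the expected number of flips in stage $j$ is at most
$$2(1-r_0)8^{-j}\cdot\bigl(k_j+O(1)\bigr)\cdot\frac{5\cdot2^j}{1-r_0}=O(2^{-j}/g).$$
The test ending a stage flips up to $i$ coins of bias $1/(1+g_j/2)$, stopping at the first tails. This adds $O(8^{-j}/g_j)$ expected operations. The parameters of stage $j$ have length polynomial in $j$ and the length of $g$. Summing over $j$ proves both bounds.

(b) Here $p\le1/2$. Retain heads with probability $3/4$ and apply (a) with $g=1/4$ to obtain a $(3p/2)$-coin. Choose $J\ge1$ with probability $\frac12(2/3)^J$, and return heads if $J$ flips of this coin all show heads. The bias is $\frac12\sum_{J\ge1}p^J=x/2$. If $x\le1/2$, apply (a) once more with $g=1/2$.

(c) In each round, return tails with probability $1/(1+C)$. Otherwise flip the $p$-coin, and return heads if it shows heads. This takes at most $1+C$ expected rounds and has bias $Cp/(1+Cp)$. Now apply (b).

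(d) Select each monomial with probability equal to the absolute value of its coefficient divided by $M$, selecting none with the remaining probability. Flip one coin for each factor of the selected monomial. Let $Z$ be the sign of its coefficient if all show heads, and let $Z=0$ in every other case. Then $\mathbb EZ=F/M$. Returning heads with probability $(1-Z)/2$ gives bias $(1-F/M)/2$. Double this by (a) and take the complement. $\blacksquare$

**Proof of Lemma 6.1.** The Cartesian power $X^q\subseteq\{0,1\}^L$, where $L=qN$, has $M=|X|^q$ elements. For $1\le j\le L+1$, *test $j$* picks a random $j\times L$ Toeplitz matrix $H$ and a random vector $b$ over $\mathbb F_2$. It passes if $Hx+b=0$ for some $x\in X^q$.

The values $Hx+b$ are uniform and pairwise independent. By Markov's inequality, the test passes with probability at most $1/4$ if $2^j\ge4M$. By Chebyshev's inequality, it fails with probability at most $1/4$ if $2^j\le M/4$.

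Declare test $0$ passed and test $L+2$ failed. Binary search, taking the majority of $O(\log L)$ repetitions of each test, finds $\nu$ such that test $\nu$ passed and test $\nu+1$ failed. With probability at least $7/8$, we have $2^\nu<4M$ and $2^{\nu+1}>M/4$. In that case $|\nu-\log_2M|\le3$.

Each test is one SAT query, consisting of $q$ copies of $\varphi$ and a circuit for $Hx+b$. Multiplication by a Toeplitz matrix extracts consecutive coefficients from a product of two polynomials over $\mathbb F_2$. Fast polynomial multiplication [14] gives a circuit for it of size $L\cdot\mathrm{polylog}(L)$, constructible within the same bound. The total time is $q\cdot\mathrm{poly}(|\varphi|,N,\log q)$. $\blacksquare$
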